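# Scaling Laws for Long SC-LDPC Chains on the BEC With a Limited Number of Iterations, at Almost Every Wave Speed

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove finite-length scaling laws for spatially-coupled low-density parity-check codes on the binary erasure channel when the number of belief propagation (BP) iterations is limited. They hold for the semi-structured $(d_\mathsf v,d_\mathsf c,L,N)$ ensemble with any fixed degrees $4\le d_\mathsf v<d_\mathsf c$, and for chain lengths $L$ between $N\,\mathrm{polylog}\,N$ and $N^{1+\kappa}$, for some $\kappa>0$. The iteration budget prescribes a speed for the decoding wave. We require this speed to be attainable and Diophantine, as almost every attainable speed is. Under full BP decoding, the frame error rate converges to a $Q$-function of width $(NL)^{-1/2}$ with a threshold shift $\beta/N$. Under sliding window decoding with a window of order $\sqrt{L/N}$ positions, it converges to the absorption probability of a reflected Brownian motion. Both laws follow from an invariance principle for the position of the wave, whose parameters are convergent series along density evolution.

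***Index Terms*—Belief propagation, circle diffeomorphisms, finite-length scaling, spatial coupling, window decoding.**

## I. Introduction

Spatially-coupled low-density parity-check (SC-LDPC) codes [1], [2] approach capacity under belief propagation (BP) decoding [3] because a wave of recovered bits travels inward from each end of the chain. If the number of iterations is limited, a frame can be lost merely because a wave is late. Under full BP decoding, the two waves must meet before the budget runs out. Under sliding window decoding [4], the wave must stay ahead of the trailing edge of the window.

For uncoupled ensembles on the binary erasure channel (BEC), the frame error rate (FER) obeys the scaling law of Amraoui *et al.* [5]; see also [6]. For coupled ensembles with unlimited iterations, Olmos and Urbanke [7] proposed an Ornstein-Uhlenbeck model, which was refined in [8] and recast in terms of BP in [9]. Sokolovskii, Graell i Amat, and Brännström [10] took up limited iterations. They modeled the progress of the wave by an integrated Ornstein-Uhlenbeck process, and the window by an absorbing and a reflecting barrier. These laws, surveyed in [11], match simulations well, but they are postulated and several of their parameters are fitted. In particular, [10] observes that the wave speed at finite $N$ differs from the speed of density evolution, and estimates the difference by simulation.

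The deterministic wave is mostly understood through a continuum approximation [12], [14] or through bounds on its speed [13]. In an actual ensemble, both space and time are discrete. Fronts in such systems can lock to the lattice at rational speeds [15], [16], and a locked front is pulled back to its orbit instead of diffusing. One should therefore expect the arithmetic of the speed to matter.

This paper proves scaling laws for the ensemble of [10] with fixed degrees $4\le d_\mathsf v<d_\mathsf c$. Let $v>0$ be an attainable Diophantine speed, and let $\epsilon_v$ be an erasure probability at which density evolution has this speed.

- The wave of density evolution is smooth and exponentially stable (Theorem 1).
- For $\epsilon=\epsilon_v+O(1/N)$ and up to $N^{1+\kappa}$ iterations, the finite-length wave is asymptotically a Brownian motion with speed $v-\gamma(\epsilon-\epsilon_v+\beta/N)$ and variance $\sigma^2/N$ per iteration (Theorem 2).
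- For $N\,\mathrm{polylog}\,N\le L\le N^{1+\kappa}$, full BP with $\lfloor L/(2v)\rfloor$ iterations has FER $Q\big(\sqrt{NL}\,(\epsilon_v-\beta/N-\epsilon)/\alpha\big)+o(1)$ (Theorem 3).
- For the same lengths, a window of order $\sqrt{L/N}$ positions that moves at speed $v$ has a limiting FER determined by an explicit Laplace transform (Theorem 4).

To our knowledge, these are the first proofs of such laws for a coupled ensemble of fixed coupling width. The Gaussian picture and the two barriers are due to [10]. The reduction of a lattice front to a circle map appears in [15] and, for small time steps, in [17]. Diophantine speeds appear in the theory of discrete shocks [18]. We carry out the reduction without a small parameter, by adapting Denjoy's argument and applying the Herman-Yoccoz theorem [20]. The noise is then handled through an asymptotic phase, in the spirit of [22].

## II. Preliminaries

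We use the semi-structured ensemble of [7]. Write $d=d_\mathsf v$, $k=d_\mathsf c$ and $r=d-1$, with $4\le d<k$. We build the graph on all positions $i\in\mathbb Z$. Each position holds $N$ variable nodes (VNs) and $M=dN/k$ check nodes (CNs). A VN at position $i$ has one socket for each position in $B_i=\{i,\dots,i+r\}$. At each position, the $dN$ VN sockets meant for it are matched to its $dN$ CN sockets by an independent uniform permutation. VNs are erased independently with probability $\epsilon$. In the *unterminated* chain, the VNs at negative positions are known. In the *terminated* chain, those at positions $\ge L$ are known as well.

Norms are sup norms unless marked otherwise, and vector inequalities are coordinatewise. The constants $C,c>0$ and $\rho<1$ may change from line to line. The symbol $\tilde O$ hides powers of $\ln N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability below every power of $1/N$.

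### A. Density Evolution

Let $y_j$ be the erasure probability of a message leaving a CN at position $j$. Away from the boundary, an iteration maps $y$ to $Ty$, where

$$
(Ty)_j=g(S_j(y)),\qquad S_j(y)=\frac{\epsilon}{d}\sum_{i:\,j\in B_i}\ \prod_{m\in B_i\setminus\{j\}}y_m,\qquad g(s)=1-(1-s)^{k-1}.
$$

On constants, $T$ acts as $h(y)=g(\epsilon y^r)$, and $yh'(y)/h(y)$ is strictly decreasing. Let $\epsilon_\mathsf{BP}$ be the uncoupled threshold. For $\epsilon\in(\epsilon_\mathsf{BP},1)$, it follows that $h$ has exactly three fixed points $0<y_\mathsf u<y_\mathsf s<1$, with $h'(0)=0$ and $h'(y_\mathsf u)>1>h'(y_\mathsf s)$.

The Jacobian $T'(y)$ has entries $g'(S_j)\,\partial_{j'}S_j$. The second factor is symmetric in $(j,j')$ and nondecreasing in $y$. For $y>0$ it is positive exactly when $0<|j-j'|\le r$. At a constant sequence, $T'$ is $h'$ times convolution with a symmetric probability vector $\pi$. We fix $\lambda<1$ such that row $j$ of $T'(y)$ has absolute sum at most $\lambda$ whenever $y$ is uniformly close to $0$, or to $y_\mathsf s$, within distance $r$ of $j$.

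### B. Parallel Peeling Decoding

In each iteration, BP recovers exactly the VNs that are the only unknown neighbor of some CN [9, Theorem III.1]. We use this description throughout. It shows that additional knowledge never hurts, and that information travels at most $r$ positions per iteration.

## III. The Speed and the Shape of the Decoding Waves

### A. Existence and Speed

Let $T$ act on functions on $\mathbb R$ through their restrictions to the lattices $z+\mathbb Z$. A *wave* of speed $V$ is a nondecreasing, left-continuous function $U$ with

$$
TU(z)=U(z-V),\qquad U(-\infty)=0,\qquad U(\infty)=y_\mathsf s .
$$

**Proposition 1.** *For each $\epsilon\in(\epsilon_\mathsf{BP},1)$ a wave exists, and all waves have the same speed $V(\epsilon)\le r$. The function $V$ is continuous and nonincreasing. Its supremum $v_{\max}$ is positive, and every $v\in(0,v_{\max})$ is attained.*

*Proof. Partial waves.* Suppose that a monotone solution runs from $0$ to $y_\mathsf u$ and has $V\le0$. Then $TU\ge U$, so $f=y_\mathsf u-U$ satisfies $f\ge(1+c)\,\pi*f$ on a right half-line. A $\pi$-random walk stays in this half-line and returns to its start at time $2n$ with probability at least $cn^{-C}$. Hence $f$ vanishes there. Since $T$ is strictly increasing in each neighboring coordinate, the equality $U=y_\mathsf u$ spreads to the left, which is absurd. So such a partial wave has $V>0$. In the same way, a partial wave from $y_\mathsf u$ to $y_\mathsf s$ has $V<0$.

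*Existence.* Yagisita's theorem [19] concerns maps on nondecreasing left-continuous functions that preserve order, commute with translations, are bistable on constants, and turn locally uniform convergence into almost-everywhere convergence. It gives a wave if every partial wave from $0$ to $y_\mathsf u$ has larger speed than every partial wave from $y_\mathsf u$ to $y_\mathsf s$. These hypotheses hold here. If $V>r$, then $U(z)\ge h^n(U(z+n(V-r)))\to y_\mathsf s$, which is impossible.

*Comparison.* Let $U_1,U_2$ be waves for $\epsilon_1\ge\epsilon_2$, and suppose $V_1>V_2$. Translate $U_1$ so far left that, near every $z$, either $U_2$ is close to $0$ or $U_1$ is close to $y_\mathsf s(\epsilon_1)$. With $q=\sup(U_2-U_1)_+$ and $T$ taken at $\epsilon_1$,

$$
(U_2-U_1)(z-V_2)\le TU_2(z)-TU_1(z)\le\lambda q .
$$

So $q=0$. Iterating gives $U_2(z)\le U_1(z-n(V_1-V_2))\to0$, a contradiction. This proves uniqueness and monotonicity of the speed.

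*Continuity.* Let $\epsilon_n\to\epsilon$ and $V(\epsilon_n)\to V_\infty$. Center the waves at the level $y_\mathsf u/2$, and then at $(y_\mathsf u+y_\mathsf s)/2$. Helly's theorem gives two limits of speed $V_\infty$. They cannot both be partial waves, since their speeds would have opposite signs. Hence $V_\infty=V(\epsilon)$.

*Range.* Suppose $V\le0$ throughout. Letting $\epsilon\downarrow\epsilon_\mathsf{BP}$ gives a nonconstant monotone $U$ with $TU\ge U$ that increases to the positive fixed point of $h$, and now $h(y)\le y$. Put $o(z)=U(z+r)-U(z-r)$. Taylor expansion at the constant $U(z)$ gives $U-\pi*U\le Co^2$ for large $z$. Summed over $z,z+1,\dots$, the left side telescopes to at least $\pi_r(U(z)-U(z-r))$. Therefore

$$
o(z)\le C\sum_{n\ge0}o(z+n)^2 .
$$

As $\sum_{n\ge0}o(z+n)\to0$, the function $U$ is eventually constant. Strict monotonicity makes it constant everywhere, a contradiction. So $v_{\max}>0$.

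Finally, let $V(\epsilon)>0$. The limit $y$ of density evolution on a terminated chain has finite support and satisfies $y\le Ty$ and $y\le y_\mathsf s$, hence $y<y_\mathsf s$. It lies below a translate of $U$, and so $y=0$. The converse to the coding theorem then gives $\epsilon\le d/k$. Thus $V\le0$ on $(d/k,1)$, and continuity finishes the proof. ∎

A number $v$ is *Diophantine* if $|qv-p|\ge cq^{-C}$ for all integers $p$ and $q\ge1$. Almost every number is. **From now on we fix a Diophantine $v\in(0,v_{\max})$, a value $\epsilon_v$ with $V(\epsilon_v)=v$, and a wave $U$.** The map $T$ is taken at $\epsilon_v$, and constants may depend on these choices. Put

$$
u(\theta)=(U(j-\theta))_{j\in\mathbb Z},\qquad \Gamma=\{u(\theta):\theta\in\mathbb R\},
$$

so that $Tu(\theta)=u(\theta+v)$.

**Theorem 1.** *The wave $U$ is $C^\infty$ with $U'>0$. On a uniform neighborhood of $\Gamma$ in $\ell^\infty$ there is a smooth function $\Theta$, with bounded derivatives of each order, such that*

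$$
\Theta(u(\theta))=\theta,\qquad \Theta(Ty)=\Theta(y)+v,\qquad \|T^ny-u(\Theta(y)+nv)\|\le C\rho^n\operatorname{dist}(y,\Gamma).
$$

*The Jacobians of $T^n$ are bounded there, uniformly in $n$.*

The proof takes the next two subsections.

### B. The Linearized Recursion

At this stage $U$ may have jumps. Let $A_\theta$ be the average of $T'$ over the segment from $u(\theta-)$ to $u(\theta+)$. The nonnegative vector measure $-du$ has $\ell^1$-mass $y_\mathsf s$ per unit interval. The chain rule for functions of bounded variation gives

$$
du(\theta+v)=A_\theta\,du(\theta).\tag{1}
$$

Put $A^n_\theta=A_{\theta+(n-1)v}\cdots A_\theta$. Call $\lfloor\theta\rfloor$ the *center*, and let $e_\theta$ be its unit vector. Let $G_n(\theta)$ be the entry $(\lfloor\theta+nv\rfloor,\lfloor\theta\rfloor)$ of $A_\theta^n$. We translate $U$ so that the center component of $du$ is not the zero measure.

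**Lemma 1.** *For every $\eta>0$, $n\ge2$ and $\theta$:*

(a) $c_\eta e^{-\eta n}\le G_n(\theta)\le\|A_\theta^n\|\le C_\eta e^{\eta n}$;

(b) $A_\theta^n\mathbf 1\le CA_\theta^ne_\theta+C\lambda^n\mathbf 1$;

(c) $\|A^n_\theta x\|\le C(A^n_\theta x)_{\lfloor\theta+nv\rfloor}+C\lambda^n\|x\|$ *for* $x\ge0$;

(d) $\operatorname{dist}(A_\theta^nx,\mathbb RA_\theta^n\mathbf 1)\le C\rho^n\|x\|$ *for all* $x$.

*In particular,* $\|A_\theta^n\|\le CG_n(\theta)$.

*Proof.* If $U>0$ on $(z,\infty)$, the wave equation gives $U>0$ on $(z-1-v,\infty)$. So $U>0$ everywhere.

The *core* at $\theta$ is $\{j:|j-\theta|\le R\}$, where $R$ is so large that the rows of $A_{\theta-v}$ outside the core sum to at most $\lambda$. In $n\ge2$ steps every displacement up to $nr$ is possible, and $v<r$. Hence each $G_n$ is bounded below. There is also an $n_0$ such that all entries of $A_\theta^{n_0}$ from center to core, and from core to center, are at least $c$.

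(a) The norms are submultiplicative and the $G_n$ are supermultiplicative. Their logarithms are periodic and Riemann integrable. Let $\chi$ and $\chi'$ be the limits of $n^{-1}\int_0^1\ln\|A^n_\theta\|\,d\theta$ and $n^{-1}\int_0^1\ln G_n\,d\theta$. Cutting into long blocks and using uniform equidistribution gives

$$
\|A^n_\theta\|\le C_\eta e^{(\chi+\eta)n},\qquad G_n(\theta)\ge c_\eta e^{(\chi'-\eta)n}.
$$

By (1), $A^n$ carries the measure $-du$ on one unit interval to the same measure on another. It can neither contract it nor expand it uniformly, so $\chi\ge0\ge\chi'$.

Split the paths that contribute to $A_\theta^n$ by their first and last times $m\le m'$ in the core. The outer parts contribute at most $C\lambda^{m+n-m'}$. Extend the middle part by $n_0$ steps at each end to reach the center, and then from center to center back to time $-n_0-2$ and on to time $n+n_0+2$. The lower bound on $G$ yields

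$$
\|A_\theta^n\|\le C_\eta n^2\max\{1,\lambda e^{\eta-\chi'}\}^n\,G_{n+2n_0+4}(\theta-(n_0+2)v).
$$

This also covers the paths that avoid the core. Hence $\chi\le\max\{\chi',\ln\lambda+\eta\}$, and so $\chi=\chi'=0$.

(b) Let $\mathbf 1_m$ be the indicator of the core at $\theta+mv$. Iterate the inequality $A_{\theta+(m-1)v}\mathbf 1\le\lambda\mathbf 1+C\mathbf 1_m$ from $m=n_0+2$ onward, and use $\mathbf 1_m\le CA_\theta^me_\theta/G_{m-n_0}(\theta)$. The series $\sum\lambda^m/G_{m-n_0}$ converges uniformly by (a).

(c) Put $x_m=A_\theta^mx$. Then $\|x_m\|\le\lambda\|x_{m-1}\|+\max_{\rm core}x_m$. The last term is at most $C$ times the center value of $x_{m+n_0}$. For $m\le n-n_0-2$, (a) bounds this by $C_\eta e^{\eta(n-m)}$ times the center value of $x_n$. Sum the geometric series.

(d) Let $\|x\|\le1$ and $f=A^m_\theta\mathbf 1$. By (a)–(c), the center value of $f$ is at least $c\|f\|$. Suppose that $A^m_\theta x$ is within $\varepsilon\|f\|$ of a vector $x'$ with $af\le x'\le(a+o)f$. One of $x'-af$ and $(a+o)f-x'$ has center value at least $co\|f\|$.

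Apply $n_1$ further steps. Use (b) once to bound the image of that vector from below, and once to bound the image of the error from above. The same description then holds with

$$
o'=(1-c)o+C\varepsilon,\qquad \varepsilon'=C_\eta(\lambda e^\eta)^{n_1}(o+\varepsilon),
$$

where $c,C$ do not depend on $n_1$. For large $n_1$, this linear recursion contracts. Start it from $(o,\varepsilon)=(2,0)$ and use (a). ∎

### C. Proof of Theorem 1

*1) No jumps.* Let $J_n=u((\theta+nv)-)-u((\theta+nv)+)$, and suppose $J_0\ne0$. By (1), $J_{n+1}=A_{\theta+nv}J_n$. Moving forward along the orbit, we may assume that $J_0$ is positive at the center. Since $v$ is irrational, $\sum_{n\in\mathbb Z}\|J_n\|_1\le y_\mathsf s$.

Take a convergent $p/q$ of $v$ with $0<p-qv<1/q$, and put $\theta'=\theta+p-qv$. The factors $\partial_{j'}S_j$ are monotone and $\ln g'$ is Lipschitz on $[0,\epsilon_v]$. Therefore

$$
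A_{\theta+mv}\ge e^{-C\Delta_m}A_{\theta'+mv},
$$

where $\Delta_m$ is the mass of $-du$ on $[\theta+mv,\theta'+mv]$. For $0\le m<q$, these intervals cover each point of the circle a bounded number of times. So $\sum\Delta_m\le C$, and Lemma 1 gives

$$
\|J_q\|\ge c\|A_\theta^q\|\ge c\|A^q_{\theta-qv}\|\ge c\|J_0\|/\|J_{-q}\| .
$$

There are infinitely many such $q$, which contradicts $J_{\pm q}\to0$. Thus $u$ is continuous. By (1) and $G_n>0$, the center component of $du$ has full support, so $u$ is also injective.

*2) $\Gamma$ is $C^1$ and attracting.* Take $\theta_1<\theta_2$ near $\theta$. Let $D_m=u(\theta_1-mv)-u(\theta_2-mv)$, and let $D_m^\circ$ be its coordinate at $\lfloor\theta-mv\rfloor$. For fixed $n$, a nonnegative matrix maps $D_{m+n}$ to $D_m$. It tends to $A^n_{\theta-(m+n)v}$ as $\theta_1,\theta_2\to\theta$, uniformly in $\theta$ and $m$. Hence, for close enough $\theta_1,\theta_2$,

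$$
D_m^\circ\ge c_\eta e^{-\eta n}D^\circ_{m+n},\qquad \|D_m\|\le CD_m^\circ+C\lambda^n\|D_{m+n}\| .
$$

Iterating with one large $n$ gives $\|D_m\|\le CD_m^\circ$. For any $n$, Lemma 1(d) now places $D_0/D_0^\circ$ within $C_\eta(\rho e^\eta)^n$ of a fixed line, once $\theta_1,\theta_2$ are close enough to $\theta$. So the difference quotients converge, and $\Gamma$ is locally a $C^1$ graph over the center coordinate.

By (a) and (d), $A^n_\theta x$ lies within $C\rho^n\|x\|$ of the tangent line at $u(\theta+nv)$. A fixed power of $T$ therefore halves small distances to $\Gamma$, and

$$
\operatorname{dist}(T^ny,\Gamma)\le C\rho^n\operatorname{dist}(y,\Gamma).\tag{2}
$$

*3) $\Gamma$ is $C^\infty$.* The map $T$ is polynomial. For large $n$ and complex $|z|\le e^{-5\eta n}$, variation of constants and Lemma 1(a) give

$$
T^n(u(\theta-nv)+z\mathbf 1)=u(\theta)+zA^n_{\theta-nv}\mathbf 1+O(e^{3\eta n}|z|^2).
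$$

The center value of $A^n_{\theta-nv}\mathbf 1$ is at least $c_\eta e^{-\eta n}$. By Rouché's theorem, this curve contains a bounded holomorphic graph over a disc of radius $e^{-7\eta n}$ in the center coordinate. By (2), its real points lie within $C\rho^n$ of $\Gamma$.

Cauchy's estimates bound the $(m+1)$-st differences, with step $s$, of the function whose graph is $\Gamma$ by

$$
Cs^{m+1}e^{7\eta n(m+1)}+C\rho^n .
$$

Choose $n$ with $\rho^n\approx s^{m+1}$, and take $\eta$ small. The bound becomes $O(s^{m+1/2})$. By the classical difference criterion [24, Ch. 2], all coordinates then have uniformly Hölder $m$-th derivatives. This proves smoothness at noninteger $\theta$, and $T$ carries it to the other points.

*4) The phase.* Modulo the shift of positions, $\Gamma$ is a smooth circle, and $T$ acts on it as an orientation-preserving diffeomorphism with rotation number $v$. The Herman-Yoccoz theorem [20] states that such a $C^\infty$ diffeomorphism is $C^\infty$-conjugate to the rotation if $v$ is Diophantine. Conjugacies to an irrational rotation are unique up to rotation. So $u$ is smooth with $u'\ne0$, and (1) gives $U'>0$. It also gives $G_n\le C$, and hence $\|A_\theta^n\|\le C$.

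For $y$ near $u(\theta)$, put $j_n=\lfloor\theta+nv\rfloor$ and

$$
\Theta_n(y)=j_n-U^{-1}\big((T^ny)_{j_n}\big)-nv .
$$

By (2), $\Theta_n$ converges exponentially to a function $\Theta$ with the three stated properties. The Jacobians along $T^ny$ are summable perturbations of those along $\Gamma$. So $(T^n)'$ is bounded, and the higher derivatives of $\Theta_n$ grow polynomially in $n$. Interpolation along lines (the Landau-Kolmogorov inequality) shows that all derivatives of $\Theta_n$ converge on a smaller neighborhood. ∎

### D. The Tails and the Formation of the Wave

Define $\Psi\ge0$ by $\Psi(j-\theta)=-\partial_j\Theta(u(\theta))$. Put $\varphi(z)=\min\{U(z),e^{-z}\}^{c_0}$ with a small $c_0>0$. This weight measures how much a perturbation at distance $z$ from the wave matters.

**Lemma 2.**

(a) $-\ln U(z)\sim c_1e^{-c_2z}$ *as* $z\to-\infty$, *with* $c_1,c_2>0$.

(b) *Coordinates farther than $D$ from $\Theta(y)$ affect $\Theta(y)$ by $O(e^{-cD})$. Moreover,*

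$$
\Psi\le CU\varphi,\qquad |\partial_j\partial_{j'}\Theta(u(\theta))|\le C\varphi(j-\theta)\varphi(j'-\theta).
$$

(c) *For each $c'>0$ there are $c,C>0$ such that, for all $n\ge0$,*

$$
\textstyle\sum_{j'}\varphi(j'-\theta-nv)^{c'}(A_\theta^n)_{j'j}\le C\varphi(j-\theta)^{c}.
$$

*Proof.* (a) The rightmost product in $S_j$ is the largest. So $f=-\ln U$ satisfies $f(z)=\sum_{m=1}^rf(z+v+m)+O(1)$. Define $c_2$ by $\sum_me^{-c_2(v+m)}=1$. Then $e^{-c_2x}f(-x)$ solves a renewal equation with exponentially small, piecewise continuous forcing. Its step law is nonlattice because $v$ is irrational, so the key renewal theorem gives a limit. The limit is positive, because $f-C$ is a supersolution of the homogeneous equation and tends to infinity.

(b), (c) A perturbation at distance $D$ from the wave stays at distance at least $D/2$ for $D/(4r)$ steps, and shrinks by a factor $\lambda$ in each. This proves the first claim of (b), and (c) for $j>\theta$. Interpolation with the bounded third derivative gives the same kind of decay for $\Theta''$.

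On the left, column $j$ of $A_\theta$ is $O(U(j+r-\theta))$, which is $O(U(j-\theta)^c)$ by (a). This completes (c). Differentiating $\Theta=\Theta\circ T-v$ once and twice gives bounds of the same form for $\partial_j\Theta$ and $\partial_j\partial_{j'}\Theta$. The product bound follows by taking the geometric mean of the bounds in $j$ and $j'$.

It remains to sharpen the bound on $\Psi$ in the left tail. We have $\Psi(z)=\sum_ma_m(z)\Psi(z+m-v)$. The symmetry of $\partial_{j'}S_j$ and the inequality $y_{j'}\partial_{j'}S_j\le S_j\le g(S_j)$ give $a_m(z)\le CU(z-v)/U(z+m)$. By (a), $U(\cdot-v)$ is a supersolution for very negative $z$, where also $\sum_ma_m\le1/2$. The maximum principle gives $\Psi(z)\le CU(z-v)\le CU(z)^{1+c}$. ∎

Let $\hat y^t$ be density evolution on the unterminated chain. For $t\ge1$, it applies $T$ and then sets the negative coordinates to zero.

**Lemma 3.** *There is a $\theta^*$ such that $\|\hat y^t-u(\theta^*+tv)\|\to0$.*

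*Proof.* We use the comparison method of Fife and McLeod [21]. As $U'\ge c$ in the core, for small $q>0$ we have

$$
T(u(\theta)+q)\le u(\theta+v-C_1q)+\lambda q,\qquad T((u(\theta)-q)_+)\ge u(\theta+v+C_1q)-\lambda q .
$$

Thus a vertical error $q$ dies out at a cost of $C_2q$ in phase. For large $\theta$, the lower comparison functions vanish at negative positions at all times, by Lemma 2(a). So $\hat y^t$ is asymptotically trapped between two translates of the wave.

Let $u(\theta^-+tv)$ be the best asymptotic upper bound and $u(\theta^++tv)$ the best lower bound. Suppose $\theta^-<\theta^+$. Then $\hat y^t$ differs at the center by at least $c$ from one of them, say from the upper one infinitely often.

Choose $R'$ so that $U'\le1/(2C_2)$ outside $[-R'+1,R'-1]$. After a fixed number of further steps, the gap is bounded below at all positions within $R'$ of the wave. For a small fixed $x>0$ and some large $t$, this gives $\hat y^t\le u(\theta^-+x+tv)+2x/(3C_2)$. So $\theta^-$ can be increased by $x/3$, a contradiction. The other case is symmetric. ∎

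## IV. Finite-Length Scaling: The Position of the Wave

In this section the chain is unterminated and $\epsilon=\epsilon_v+O(1/N)$. Put $\delta=N^{-1/2}$ and $K=\lceil\ln^2N\rceil$.

### A. BP Decoding as Density Evolution in a Random Medium

We reveal the permutations as the decoder needs them. *Pool $j$* consists of the sockets at position $j$ whose partners are not yet revealed, and its size is the number of such CN sockets. Each iteration has two half-steps.

- The *V-step* reveals the partners of all remaining sockets of known VNs.
- The *C-step* reveals the partner of every socket that is the last one left at its CN. The VNs hit are those that BP recovers.

Partners are revealed one at a time, and each is uniform in its pool. A revelation multiplies the pool size $m$ by $1-1/m$. Let $s_j$ be the product of these factors over V-steps, and $y_j$ their product over C-steps. Pool $j$ then has size $dNs_jy_j$.

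Let $n_i$ count the unknown VNs at position $i$. For $2\le l\le k$, let $F_{j,l}$ count the sets of $l$ sockets in pool $j$ that belong to one CN. Define

$$
E_i=\frac{n_i}{N\prod_{j\in B_i}y_j},\qquad Z_{j,l}=\frac{F_{j,l}}{M\binom kl s_j^l}.
$$

A superscript $t$ denotes the value after the V-step of iteration $t+1$. At that moment, pool $j$ has size $\sum_{i:\,j\in B_i}n_i$. After the C-step, only CNs with at least two sockets remain, so its size is $\sum_{l\ge2}(-1)^llF_{j,l}$. This gives the exact identities

$$
s_j^t=\frac1d\sum_{i:\,j\in B_i}E_i^t\prod_{m\in B_i\setminus\{j\}}y_m^t,\qquad y_j^{t+1}=\sum_{l=2}^k(-1)^l\binom{k-1}{l-1}Z_{j,l}^t\,(s_j^t)^{l-1}.\tag{3}
$$

We write (3) as $y^{t+1}=T(y^t,\omega^t)$ and call $\omega=(E-\epsilon_v,Z-1)$ the *medium*. The map $T(\cdot,0)$ is density evolution.

When a pool shrinks from size $m$ to $m'$, a given set of $l$ sockets survives with probability

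$$
(m'/m)^l\Big[1-\tbinom l2\big(1/m'-1/m\big)+O(m'^{-2})\Big].
$$

So $E_i$ is a martingale. Let $\Delta$ denote the increment over a half-step. Counting pairs of sets by their overlap $o$ gives, to leading order at $\omega=0$, the conditional moments

$$
\begin{aligned}
N\operatorname{Cov}(\Delta E_i,\Delta E_{i'})&=\mathbb 1_{i=i'}\,\epsilon_v\,\Delta\Big(\prod_{j\in B_i}y_j^{-1}\Big)-\frac{\epsilon_v^2}{d}\sum_{j\in B_i\cap B_{i'}}\frac{\Delta(y_j^{-1})}{s_j},\\
N\operatorname{Cov}(\Delta Z_{j,l},\Delta Z_{j,l'})&=\frac kd\sum_{o\ge1}\frac{\binom lo\binom{k-l}{l'-o}}{\binom k{l'}}\Delta(s_j^{-o})-ll'\,\frac{\Delta(s_j^{-1})}{d\,y_j},\\
N\,\mathbb E\,\Delta Z_{j,l}&=-\binom l2\frac{\Delta(s_j^{-1})}{d\,y_j}.
\end{aligned}\tag{4}
$$

All other conditional covariances vanish.

### B. The Scaling Parameters

A position first sees the uncoupled trajectory $h^t(1)$, which descends to $y_\mathsf s$. Later it sees the wave $u(\theta+tv)$, $t\in\mathbb Z$, arriving from $t=-\infty$. Accumulate the right-hand sides of (4) along these two trajectories, starting from the channel variance $\epsilon_v(1-\epsilon_v)$ of each $E_i$. Let $\bar\Omega^t$ be the accumulated mean. Let $\Omega^t$ be the centered Gaussian process with independent increments and the accumulated covariances.

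Subscripts on $T$ denote partial derivatives at $\omega=0$. Define

$$
f^t=T_\omega(u(\theta+tv))\Omega^t,\qquad X_t=\Theta'(u(\theta+(t+1)v))f^t,\qquad x=\sum_{t<0}A^{-t-1}_{\theta+(t+1)v}f^t .
$$

With derivatives of $T$ taken at $u(\theta)$ and those of $\Theta$ at $u(\theta+v)$, put

$$
\begin{aligned}
\gamma(\theta)&=-\Theta'\,\partial_\epsilon T,\qquad\qquad R_t(\theta)=\mathbb E[X_0X_t],\\
b(\theta)&=\mathbb E\Big\{\Theta'\big(T_\omega\bar\Omega^0+\tfrac12T_{\omega\omega}[\Omega^0,\Omega^0]+T_{\omega y}[\Omega^0,x]\big)+\Theta''\big[A_\theta x+\tfrac12f^0,\,f^0\big]\Big\}.
\end{aligned}\tag{5}
$$

The sum defining $x$ is formal, and the expectation is taken term by term. The scaling parameters are

$$
\gamma=\int_0^1\gamma(\theta)\,d\theta,\qquad \beta=-\frac1\gamma\int_0^1b(\theta)\,d\theta,\qquad \sigma^2=\sum_{t\in\mathbb Z}\int_0^1R_t(\theta)\,d\theta,\qquad \alpha=\frac{\sigma\sqrt v}{\gamma}.
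$$

*Convergence.* By (4), $\operatorname{Var}\Omega_i\le C/\prod_{B_i}u$, $\operatorname{Var}\Omega_{j,l}\le CS_j^{-l}$ and $|\bar\Omega_{j,l}|\le C/(S_ju_j)$. Also $\prod_{B_i}u\le Cu_jS_j\le Cu_j^2$ for each $j\in B_i$. Hence the $f_j^t$ have bounded variance. The second-order terms inside $\Theta'$ carry at worst a factor $1/U(j-\theta-v)$, which Lemma 2(b) absorbs.

By Lemma 2(b) and (c), the term of (5) that pairs position $j$ at time $0$ with $f^t_{j'}$ is

$$
O\big(\varphi(j-\theta)^c\,\varphi(j'-\theta-tv)^c\big).\tag{6}
$$

It vanishes unless $|j-j'|\le2r$. So the series converge absolutely and uniformly in $\theta$.

*Positivity.* We have $\gamma>0$, because $\Theta'\le0$ is nonzero and $\partial_\epsilon T>0$. The channel variance gives an independent summand of $\Omega$. It enters $X_t$ with weights $-a(i-\theta-tv)$, where $\int_{\mathbb R}a=\gamma$. Its contribution to $\sigma^2$ is

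$$
\epsilon_v(1-\epsilon_v)\int_0^v\Big(\sum_ta(z+tv)\Big)^2dz\ \ge\ \epsilon_v(1-\epsilon_v)\,\frac{\gamma^2}{v}.
$$

Therefore $\alpha^2\ge\epsilon_v(1-\epsilon_v)>0$.

**Theorem 2.** *Let $v\in(0,v_{\max})$ be Diophantine. There are $\kappa\in(0,\frac12)$ and $\kappa'>4$ with the following property. Let $\epsilon=\epsilon_v+O(1/N)$ and $\ln^{\kappa'}N\le I=O(N^{1+\kappa})$, and put*

$$
v_N=v-\gamma\,(\epsilon-\epsilon_v+\beta/N).
$$

*There are random positions $\theta_t$ such that, w.o.p., the number of unknown VNs at position $i$ after $t$ iterations satisfies*

$$
n_i^t/N=\epsilon_v\prod_{j\in B_i}U(j-\theta_t)+\tilde O(N^{-1/2})\qquad(K\le t\le I,\ \ 0\le i\le N^2).
$$

*As $N\to\infty$, the process $\sqrt{N/I}\,\big(\theta_{\lfloor xI\rfloor}-\theta^*-v_N\lfloor xI\rfloor\big)/\sigma$, $x\in[0,1]$, converges weakly to standard Brownian motion.*

We use two conventions in the proof. First, noise beyond position $N^3$ cannot reach the positions of interest within $N^2$ iterations, so we set it to zero. Second, we stop all processes at the first failure of an estimate that holds w.o.p. They are then bounded by powers of $N$. This changes expectations, and w.o.p. conditional expectations, by less than any power of $1/N$. We ignore errors of that size.

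### C. The Decoder Follows the Wave

Behind the wave the pools become tiny, and the ratios in (3) are no longer useful. Let $\delta_1$ be $\delta$ times a large power of $\ln N$. When first $s_j^t<\delta_1$, we *retire* pool $j$ and define $y_j^{t'}=0$ for $t'>t$. This changes the bookkeeping only, not the decoder.

**Lemma 4.** *W.o.p., the following hold at all times.*

(a) *Retired pools have size $\tilde O(1)$. Active pools satisfy $y_j\ge s_j/2$.*

(b) *If all pools of $B_i$ are active and $i\ge0$, then $\prod_{B_i}y\le C\min_{B_i}y^2$ and $(E_i-\epsilon_v)\prod_{B_i}y=\tilde O(\delta\min_{B_i}y)$.*

(c) *If $s_j\ge\delta_1$, then $(Z_{j,l}-1)s_j^{l-1}=\tilde O(\delta)$.*

(d) *The sequence $y^t$ obeys the recursion for $\hat y^t$ with an error $\tilde O(\delta)$ per step.*

*Proof.* Let $X$ be $n_i$ or $F_{j,l}$. Let $P$ be the product, over the revelations so far, of the survival probability of one counted object. Then $X/P$ is a martingale. While the pools involved have size at least $2k$, its increments are $O(1/P)$ and their conditional variances are $O((X/P)\Delta(1/P))$. Freedman's inequality [23], applied at each dyadic level of $P$, gives

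$$
X=X_0P+\tilde O(\sqrt{NP}+1).
$$

Once $NP$ is polylogarithmic, monotonicity of $X$ preserves this bound.

For $n_i$ we have $P=\prod_{B_i}y$ and $X_0=N\epsilon+\tilde O(\sqrt N)$. For $F_{j,l}$ we have $P=s_j^l(1+O(1/m))$, where $m=dNs_jy_j$. As long as $y_j\ge s_j/2$, this proves (c). Then (3) gives $y_j^{t+1}=g(s_j^t)+\tilde O(\delta)\ge s_j^t/2$, which closes the induction. When $s_j$ crosses $\delta_1$, we have $F_{j,2}=\tilde O(1)$, and at most $2F_{j,2}$ sockets survive the next C-step. This proves (a).

Part (b) follows from $n_i\le dNs_jy_j\le2dNy_j^2$. For an active pool, (d) follows from (3), since positions $i$ with a retired pool in $B_i$ contribute $\tilde O(1/(Ny_j))$ to $s_j$. For a retired pool, the input $S_j$ was $O(\delta_1)$ at retirement and does not increase afterward. ∎

For $t\ge K$, define

$$
\theta_t=\Theta(y^t),\qquad \xi_t=\theta_{t+1}-\theta_t-v,\qquad \zeta^t=y^{t+1}-Ty^t .
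$$

For $t<K$, set $\theta_t=\theta^*+tv$. Let $\mathcal C$ be the set of VNs that remain unknown after $2K$ iterations on the bi-infinite graph with no known boundary.

**Lemma 5.** *Let $t=O(N^{1+\kappa})$ with $\kappa<\frac12$.*

(a) *W.o.p., $\|y^t-u(\theta_t)\|$, $\|\zeta^t\|$ and $\xi_t$ are $\tilde O(\delta)$ for $t\ge K$, and $\theta_K=\theta^*+Kv+\tilde O(\delta)$.*

(b) *W.o.p., for all $t\ge2K$, the unknown VNs to the right of $\theta_t+C_0K$ are exactly those of $\mathcal C$.*

(c) *With probability $1-o(1)$, for all $t\ge2K$, every VN to the left of $\theta_t-C_0K$ is known.*

*Proof.* (a) By Lemmas 3 and 4(d), after a fixed number of iterations $y^t$ is as close to $\Gamma$, and has as large a phase, as we please. The boundary alters $Ty$ only at position $-1$, by $O(y_0y_1)$. This is quadratic in $\operatorname{dist}(y,\Gamma)$, up to a term that decays exponentially in $t$. By Theorem 1 and induction, the distance to $\Gamma$ and the phase error per step are $\tilde O(\delta)+Ce^{-ct}$. The same holds for $\hat y^t$ without the first term. The products of Jacobians along $\hat y^t$ are therefore bounded, and $\|y^K-\hat y^K\|=\tilde O(\delta)$.

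(b) Ahead of the wave, and after time $K$, the state is $y=y_\mathsf s+o(1)$ and $s=\epsilon y^r+o(1)$. A socket revealed in a C-step hits each of the $d$ possible VN positions with probability $1/d+o(1)$, and causes at most $r$ revelations in the next V-step. By Lemma 4(c), each of these hits a CN with exactly two sockets left with probability $sg'(s)/y+o(1)$.

Since $rsg'(s)/y=h'(y_\mathsf s)+o(1)$, the expected number of degree-one CNs at a position is at most $\rho$ times its previous maximum within distance $r$. Iterate this $K$ times. W.o.p., nothing is recovered beyond $\theta_t+C_0K$ after time $2K$. Up to time $2K$, the boundary has no influence there.

(c) We use an expansion argument as in [25]. Consider a set of $n=\tilde O(1)$ VNs within $\tilde O(1)$ consecutive positions. If fewer than $n/2$ CNs have exactly one neighbor in it, then $n\ge2$, and at least $dn/2-n/4\ge7n/4$ of its edges hit a CN that was hit before. Each does so with conditional probability $\tilde O(1/N)$. A union bound gives probability $\tilde O(N^{-3/2})$ per position. So with probability $1-o(1)$ there is no such set.

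Fix $i\le\theta_t-C_0K$. For $m\le K$, let $H_m$ be the set of VNs within distance $mr$ of $i$ that are unknown at time $t-m$. These sets increase with $m$, and they have size $\tilde O(1)$ by (a) and Lemma 4. Every CN adjacent to $H_m$ has at least two neighbors in $H_{m+1}$. Hence $|H_m|\le(1-\frac1{2d})|H_{m+1}|$, and $H_0$ is empty. ∎

Lemmas 4 and 5(a) give the first assertion of Theorem 2.

### D. The Moments of the Phase Increments

We condition on the part of the graph that the wave has reached. Let $\mathcal A_n$ be generated by the permutations and erasures at positions $\le n$. The decoder that uses only CNs at positions $\le n$ is $\mathcal A_n$-measurable.

W.o.p., this truncated decoder agrees with the full one at positions $\le n-CK$, as long as $\theta_t\le n-2CK$. Up to time $2K$, this follows from the finite speed of information. Afterward it follows by induction from Lemma 5(b), since all recoveries of the full decoder take place inside the region of agreement.

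Let $\nu_t$ be the least $n\ge K^2$ for which the truncated decoder, after $t$ iterations, leaves at least $N\epsilon_vy_\mathsf s^d/2$ unknown VNs at position $n-K^2$. The $\nu_t$ are nondecreasing stopping times, and w.o.p. $\nu_t=\theta_t+K^2+O(1)$ for $t\ge2K$. Put $\mathcal G_t=\mathcal A_{\nu_t}$. Up to the errors that we ignore, the state near the wave at time $t$ is $\mathcal G_t$-measurable. By Lemma 2(b), so is $\theta_t$.

**Lemma 6.** *Let $\ell$ be a fixed power of $\ln N$, let $K^3\le t_0=O(N^{1+\kappa})$, and put $\bar\theta_t=\theta_{t_0}+(t-t_0)v$. W.o.p., for $t_0+K^3\le t,t'\le t_0+\ell$,*

$$
\begin{aligned}
\mathbb E[\xi_t\mid\mathcal G_{t_0}]&=-(\epsilon-\epsilon_v)\gamma(\bar\theta_t)+b(\bar\theta_t)/N+O(N^{-1-c}),\\
\mathbb E[\xi_t\xi_{t'}\mid\mathcal G_{t_0}]&=R_{t'-t}(\bar\theta_t)/N+O(N^{-1-c}).
\end{aligned}
$$

*Proof.* Put $\bar u^t=u(\bar\theta_t)$. By Lemma 5(a), $x^t=y^t-\bar u^t$ is $\tilde O(\delta)$ on $[t_0,t_0+\ell]$.

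*1) Linearizing the noise.* Let $\delta_2$ be $\delta$ times a still larger power of $\ln N$. Call $E_i^t$ *regular* if $\bar u^t\ge\delta_2$ on $B_i$, and call $Z^t_{j,l}$ regular if $S_j(\bar u^t)\ge\delta_2$. Set the other entries of $\omega^t$ to zero, and put $\hat f^t=T_\omega(\bar u^t)\omega^t$. By Lemma 4, $\hat f^t=\tilde O(\delta)$. We claim that

$$
\zeta_j^t-\hat f_j^t=\tilde O\big(\delta^2/\bar u_j^{t+1}\big).\tag{7}
$$

Note that $S_j(\bar u^t)\asymp\bar u_j^{t+1}\le\bar u_j^t$. If $S_j(\bar u^t)<\delta_2$, then (7) only asserts a bound $\tilde O(\delta)$, which we have. Otherwise pool $j$ stays active, and there are three kinds of terms in (3).

- For an irregular $E_i$, both $n_i$ and $N\prod_{B_i}y$ are $\tilde O(1)$. The error in $s_j$ is $\tilde O(\delta^2/\bar u_j^t)$.
- A regular $E_i$ contributes a deviation $\tilde O(\delta\min_{B_i}\bar u^t/\bar u^t_j)$. Replacing $y^t$ by $\bar u^t$ in it causes a relative error $\tilde O(\delta/\min_{B_i}\bar u^t)$.
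- Each $Z_{j,l}$ contributes a deviation $\tilde O(\delta)$. Replacing $s_j^t$ by $S_j(\bar u^t)$ causes a relative error $\tilde O(\delta/S_j(\bar u^t))$.

Linearizing $g$ costs $\tilde O(\delta^2)$. This proves (7).

*2) Expanding the phase.* Since $\xi_t=\Theta(Ty^t+\zeta^t)-\Theta(Ty^t)$, Theorem 1 gives

$$
\begin{aligned}
\xi_t&=\Theta'\zeta^t+\Theta''\big[A_{\bar\theta_t}x^t+\tfrac12\zeta^t,\,\zeta^t\big]+\tilde O(\delta^3),\\
x^t&=\sum_{t_0\le\tau<t}A^{t-\tau-1}_{\bar\theta_{\tau+1}}\zeta^\tau+\tilde O(\delta^2),
\end{aligned}\tag{8}
$$

with derivatives of $\Theta$ at $\bar u^{t+1}$. The initial deviation has disappeared because $y^{t_0}$ and $\bar u^{t_0}$ have the same phase and $t-t_0\ge K^3$. By Lemma 2, positions farther than $K$ from the wave are negligible in $\xi_t$.

Fix a small $a>0$, and call $(\tau,j)$ *central* if $\varphi(j-\bar\theta_\tau)\ge N^{-a}$. By Lemma 2(a), $\bar u\ge N^{-Ca}$ near a central pair. There, (3) holds with all entries regular and $\omega=\tilde O(\delta N^{Ca})$, so

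$$
\zeta_j^\tau=\Big(\hat f^\tau+\tfrac12T_{\omega\omega}[\omega^\tau,\omega^\tau]+T_{\omega y}[\omega^\tau,x^\tau]\Big)_j+\tilde O(\delta^3N^{Ca}).\tag{9}
$$

Insert (9) into the first line of (8), and then substitute for $x^t$. By Lemma 4(b) and (c), the second-order terms obey the bound (6) multiplied by $\tilde O(\delta^2)$. In them we may therefore drop all noncentral pairs and replace $\zeta$ by $\hat f$. The cost is $\tilde O(\delta^2N^{-ca}+\delta^3N^{Ca})$.

*3) Taking expectations.* Given $\mathcal G_{t_0}$ and the history of revelations, the unrevealed matchings to the right of $\nu_{t_0}$ are still uniform and independent. So the martingale properties and (4) hold there conditionally. This covers all positions within $K$ of the wave at times $\tau\ge t_0+K^3/2$.

At such positions, a regular $E_i$ has conditional mean $\epsilon$. By the martingale in Lemma 4, a regular $Z_{j,l}$ has conditional mean $1+O(1/(N\bar u_jS_j))$. Together with (7) and $\Psi\le CU\varphi$, this shows that the noncentral part of $\Theta'\zeta^t$ has conditional mean $\tilde O(\delta^2N^{-ca})$.

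For central pairs, Lemma 5(b) shows that only $\tilde O(1)$ half-steps change the medium: those of the first $2K$ iterations, and those after $t_0$. The former follow the uncoupled trajectory and the latter follow $\bar u$, both within $\tilde O(\delta)$. Summing (4) shows that the conditional means and covariances of $\omega$ are those of $\bar\Omega/N+\delta\Omega$, with $\epsilon-\epsilon_v$ added to each $E_i$. The error is $\tilde O(\delta^3N^{Ca})$.

There remain the products of a central entry of $\omega^t$ with a central $\hat f^\tau_{j'}$, where $\tau<t_0+K^3/2$. The second factor is $\mathcal G_\tau$-measurable, and the first has mean $\tilde O(\delta^2N^{Ca})$ given $\mathcal G_\tau$. These products are thus negligible, and the corresponding terms of (5) vanish.

We have obtained the central terms of (5). By (6), the other terms sum to $\tilde O(N^{-ca})$. For small $a$, this proves the first formula. For the second, $\xi_t$ equals the central part of $\Theta'\hat f^t$ up to $\tilde O(\delta N^{-ca})$, and the same covariances apply. ∎

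### E. Proof of Theorem 2

The iterations before $2K^3$ contribute $\tilde O(\delta)$, by Lemma 5(a). For later $t$, write $\xi_t=m_t+\xi_t^\circ$ with $m_t=\mathbb E[\xi_t\mid\mathcal G_{t-K^3}]$.

*Drift.* Keep only the central terms of $b$, and truncate the sums of (4) to $\tilde O(1)$ steps. This changes $b$ by $\tilde O(N^{-ca})$. The result is a sum of $\tilde O(1)$ piecewise smooth terms, with total variation $\tilde O(N^{Ca})$ on the circle. The function $\gamma(\theta)$ is smooth.

Over $n=\lfloor N^{1/4}\rfloor$ consecutive iterations, the phases stay within $\tilde O(N^{-1/4})$ of an arithmetic progression of step $v$. Since $v$ is Diophantine, their discrepancy modulo one is $O(n^{-c'})$, with $c'>0$ depending only on $v$. Koksma's inequality [26] bounds the error of an average by the variation times the discrepancy. With $a$ small compared with $c'$, Lemma 6 gives

$$
\sum_{\tau<t}m_\tau=t\,(v_N-v)+O(IN^{-1-c})+O(N^{-3/4})\qquad(t\le I).
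$$

The error is $o(\sqrt{I/N})$ if $\kappa\le c$.

*Fluctuations.* We use Gordin's martingale approximation [27]. The process $\mathcal M_t=\sum_\tau\mathbb E[\xi_\tau^\circ\mid\mathcal G_t]$ is a martingale. Its terms with $\tau\ge t+K^3$ vanish, so it differs from $\sum_{\tau<t}\xi_\tau^\circ$ by $\tilde O(\delta)$.

Let $\ell$ be a power of $\ln N$ so large that this difference, and the sum of any $K^3$ increments $\xi_t$, are $o(\delta\sqrt\ell)$. By Lemma 6, the uniform summability of the continuous functions $R_t$, and equidistribution,

$$
\mathbb E\big[(\mathcal M_{t_0+\ell}-\mathcal M_{t_0})^2\mid\mathcal G_{t_0}\big]=\frac{\ell}{N}\,(\sigma^2+o(1)),
$$

uniformly in $t_0$. The block increments are $\tilde O(\delta)$, which is $o(\sqrt{I/N})$ for large $\kappa'$. The functional central limit theorem for martingales [27] completes the proof. ∎

## V. Finite-Length Scaling: Full BP Decoding

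In this section and the next, the chain is terminated. For a fixed $\mu\in\mathbb R$, we let $N\to\infty$ with

$$
N\ln^{\kappa'}N\le L\le N^{1+\kappa},\qquad \epsilon=\epsilon_v-\frac\beta N-\frac{\mu\,\alpha}{\sqrt{NL}}.\tag{10}
$$

Put $\Lambda=\sigma\sqrt{L/(vN)}$. This is the standard deviation of the position of a wave that has crossed the chain. Under (10), we have $K\ll\Lambda\ll L$ and $(v_N-v)L/v=\mu\Lambda$.

**Theorem 3.** *Let $v\in(0,v_{\max})$ be Diophantine, and assume (10). The FER of full BP decoding with $I=\lfloor L/(2v)\rfloor$ iterations, averaged over the ensemble, converges to $Q(\mu)$, where $Q$ is the standard Gaussian tail function.*

*Proof.* Run two unterminated decoders on the same bi-infinite graph. One knows the positions $<0$, and the other knows the positions $\ge L$. Let $\theta_t$ and $\theta'_t$ be the distances their waves have covered. By reflection symmetry, Section IV applies to both.

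The terminated decoder knows everything that either of them knows. By Lemma 5(c), it succeeds if $\theta_I+\theta_I'\ge L+CK$.

Now let $\theta_I+\theta'_I\le L-CK$. By Lemma 5(b), each of the two decoders behaves, ahead of its own wave, like the decoder without boundary. This leaves a zone wider than $2r$ between the waves on which they agree at all times $t\le I$. To the left of this zone the first decoder knows more, and to the right the second does. By induction on $t$, the terminated decoder knows exactly the union of what they know. The zone still contains unknown VNs, so decoding fails.

For fixed $\eta>0$, the two waves up to time $(1-\eta)I$ are determined, with probability $1-o(1)$, by disjoint halves of the graph (see Section IV-D). Their limits in Theorem 2 are therefore independent. Hence $(\theta_I+\theta_I'-L)/\Lambda$ converges to $\mathcal N(\mu,1)$, and $K=o(\Lambda)$ finishes the proof. ∎

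Since the FER is monotone in $\epsilon$, the convergence is uniform in $\mu$. This gives the formula stated in Section I.

## VI. Finite-Length Scaling: Sliding Window Decoding

In iteration $t$, the window decoder recovers VNs only at positions in $[W_\mathsf L(t),W_\mathsf R(t))$, where

$$
W_\mathsf L(t)=\max\{0,\lceil v(t-I_\mathsf{in})\rceil\},\qquad W_\mathsf R(t)=W_\mathsf L(t)+W .
$$

Thus the window waits for $I_\mathsf{in}$ iterations and then spends $1/v$ iterations per position on average.

**Theorem 4.** *Let $v\in(0,v_{\max})$ be Diophantine, and assume (10). Let $W=\lfloor w\Lambda\rfloor$ and $I_\mathsf{in}=\lfloor w_0\Lambda/v\rfloor$ with fixed $w,w_0>0$. The ensemble-averaged FER converges to $\Pr\{\tau_0\le1\}$. Here $\tau_0$ is the time at which a unit-variance Brownian motion with drift $\mu$, started at $x_0=\min\{w_0,w\}$ and reflected at $w$, first hits zero. For $s>0$ and $q=\sqrt{\mu^2+2s}$,*

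$$
\mathbb E\,e^{-s\tau_0}=e^{-\mu x_0}\,\frac{q\cosh q(w-x_0)-\mu\sinh q(w-x_0)}{q\cosh qw-\mu\sinh qw}.
$$

*Proof.* We compare the window decoder with the *free* decoder, which is full BP on the unterminated chain, on the same graph. Let $Y_t=vt-\theta_t$ be the lag of its wave. We work on the event of Lemma 5.

*1) A large lag causes failure.* Consider times $t'$ with $\theta_{t'}\le L-2W$, so that the right boundary plays no role. The window decoder is never ahead of the free one. If $Y_{t'}>vI_\mathsf{in}+CK$, the window leaves position $\lceil\theta_{t'}\rceil$ while it still holds unknown VNs.

Next, let $t<t'$, $\theta_t\ge2W$ and $Y_{t'}-Y_t>W+CK$. Let $t_1$ be the last iteration with $W_\mathsf R(t_1)\le\theta_t-C_0K$. By Lemma 5(c), the window decoder then knows no more than the free decoder at time $t$. So it cannot clear position $\lceil\theta_{t'}\rceil$ within $t'-t$ further iterations. But

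$$
W_\mathsf L(t_1+t'-t)\ge\theta_{t'}+(Y_{t'}-Y_t)-W-O(K)>\theta_{t'}+1 ,
$$

and decoding fails.

*2) A small lag ensures success.* Suppose that

$$
Y_{t'}\le vI_\mathsf{in}-CK\quad\text{and}\quad Y_{t'}-Y_t\le W-CK\qquad\text{for all }t\le t',\tag{11}
$$

until the free wave passes $L+CK$.

First, a VN outside $\mathcal C$ is recovered by $2K$ iterations on the positions within $2rK$ of it. As $W\gg K$, after iteration $t\ge2K$ the window decoder knows all such VNs up to position $W_\mathsf R(t)-C_1K$.

Now run the free decoder on a delayed clock $c(t)$, with $c(2K)=2K$. The clock advances with each iteration, unless this would bring the free wave within $C_2K$ of $W_\mathsf R(t)$, where $C_2>C_0+C_1+1$. We claim that, up to position $W_\mathsf R(t)-C_1K$, the window decoder knows all that the free decoder knows at time $c(t)$.

By Lemma 5, a step of the free decoder involves only positions within $C_0K+O(1)$ of its wave. The claim follows by induction, provided these positions have not left the window. If the clock has never paused, this is the first inequality in (11). If it last paused at $t_1$, then $\theta_{c(t_1)}=W_\mathsf R(t_1)+O(K)$, and

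$$
\theta_{c(t)}-W_\mathsf L(t)\ge W-(Y_{c(t)}-Y_{c(t_1)})-O(K).
$$

So the second inequality in (11) suffices. By Lemma 5(c), decoding succeeds.

*3) The limit.* By Theorem 2, $-Y_{\lfloor xL/v\rfloor}/\Lambda$ converges to $X(x)=B(x)+\mu x$, where $B$ is standard Brownian motion. The margins $O(K)$ and the excluded stretches of length $O(W)$ vanish in the limit. The minimum of $X$ and its largest drop have no atoms. Hence the probability of success converges to that of

$$
\min\Big\{w_0+X(x),\ w+X(x)-\max_{x'\le x}X(x')\Big\}>0\qquad\text{for all }x\le1 .
$$

By Skorokhod's formula, the left side is the reflected motion in the statement. The Laplace transform is the solution of $\frac12F''+\mu F'=sF$ with $F(0)=1$ and $F'(w)=0$, evaluated at $x_0$. ∎

## VII. Conclusion and Discussion

At every attainable Diophantine speed, and for the lengths in (10), the diffusion picture proposed in [10] is asymptotically exact. Besides $\epsilon_v$, three parameters determine the laws for both decoders. The slope $\gamma$ converts erasure probability into speed, $\beta$ gives the finite-length correction to the speed, and $\sigma^2$ is the variance of the position. They are defined by (4) and (5) without any simulation of the decoder. For wide windows, the two-dimensional Fokker-Planck equation of [10] is replaced by a one-dimensional problem with a closed-form transform.

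Several questions remain open. The theorems do not cover rational speeds, which include windows that spend the same integer number of iterations at every position. Locking may occur there, but we have not proved that it does. The FER laws need $L\gg N$, so that the fluctuations exceed the uncertainty about the final iterations; for shorter runs, only Theorem 2 applies. The bound $L\le N^{1+\kappa}$ reflects the accuracy to which we know the speed. Finally, we have not evaluated the parameters numerically or determined the sign of $\beta$. The simulations in [10] suggest that it is positive.
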